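\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\M{{\cal M}}
\def\N{{\cal N}}
\def\U{{\cal U}}
\def\Ind{{\mathbb I}}
\def\g{\gamma}
\def\a{\alpha}
\def\t{\theta}
\def\G{\Gamma}
\def\w{\widehat}

\title{Sharp bounds for portfolio selection with too few mutual funds under heterogeneous forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a frictionless diffusion market with $m$ factors correlated with the stocks, $\mu\le m+1$ mutual funds suffice for near optimal investment, and these funds do not depend on the drifts of the factors. We find the exact worst-case share of the expected utility gain that $k<\mu$ funds can secure if they too must serve investors with different forecasts of these drifts. For utilities with relative risk aversion between $1$ and $\g$, the share is a root of an explicit quadratic equation. It equals $(\mu-1)/(\mu-1+(\g-1)(\mu-k))$ if the log-optimal portfolio is kept. It is approached by rapidly switching funds, and no adapted funds guarantee more. For a power utility with risk aversion above one, we find the exact worst-case number of funds needed for a given share and a given correlation structure. For a power utility with risk aversion below one, $k<\mu$ funds guarantee no positive share.
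\end{abstract}

\section{Introduction}
This paper concerns optimal portfolio selection in a continuous time market with a bank account and $n$ stocks, whose appreciation rates and volatilities are functions of diffusion factors. We ask how much is lost if investors are offered fewer mutual funds than the theory prescribes.

For non-random coefficients, one risky fund serves all investors; see Khanna and Kulldorff (1999). Schachermayer {\em et al} (2009) related this property to the replicability of options on the log-optimal portfolio, and showed that it fails in general Brownian markets. Merton (1973) derived from the Bellman equation that each state variable calls for one more hedging fund. Dokuchaev (2011) proved a version of this statement that needs no regularity of the value function. If $m$ factors are correlated with the stocks, then near optimal strategies can be built from $\min(m+1,n)$ funds, however many other factors there are.

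These funds have a second property: they require no forecast of the factors. They are computed from the current appreciation rates and diffusion coefficients. Hence they serve investors who disagree about the drifts of the factors, as well as investors with different utilities. This matters because the drifts cannot be identified from a finite history. We determine how far the number of funds can be reduced while this property is kept.

The quantitative results that we know address other questions. Haugh {\em et al} (2006) and Guasoni and Wang (2020) bound the loss of an approximate policy in a given model. Zariphopoulou (2001) and Frei and Schweizer (2008) express the effect of correlation on the value function through a distortion power. Dokuchaev and Haussmann (2001) limit the number of stocks held, in settings without hedging demand. Balter and Schweizer (2021) obtain sharp welfare bounds for finite menus of decisions offered to agents with different risk aversions. Ma and Chen (2026) count the funds needed for a positive gain from a manager's forecast in a one period model, and show that randomizing between funds can replace a second fund.

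We measure performance by the gain in expected utility over the bank account. Let $\mu$ bound the number of linearly independent funds in Dokuchaev's theorem, and let $1\le k<\mu$. For utilities with relative risk aversion in $[1,\g]$, we show that the worst-case share of the optimal gain that $k$ funds can secure under all forecasts is the root $c\in(0,1)$ of
\[
\frac{1-c}{1+(\g-1)c}+(\mu-1)\frac{1-c}{(\g-1)c}=\mu-k
\]
(Theorem \ref{T1}). For a power utility with $\g>1$, we refine this to an exact formula involving the canonical correlations between stocks and factors (Theorem \ref{T2}). For a power utility with $\g<1$, the worst-case share is zero (Theorem \ref{T3}).

The positive results hold in each individual market, in the limit of rapidly switching funds. The negative results hold for arbitrary adapted funds. They use finitely many investors who have the same utility and disagree only about the drift of one factor that is uncorrelated with the stocks. They do not apply to funds designed for a single forecast shared by everyone.

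The proof has two main steps. A pointwise inequality reduces all the utilities under consideration to a power utility with a random weight, at no cost in the constant. The problem then becomes a finite dimensional game between a subspace and a vector, and we show that the mixed strategies of both players can be realized in the diffusion model. We use several standard tools: the opportunity process (Hu {\em et al} (2005), Nutz (2010)), dual bounds (Karatzas {\em et al} (1991)), chattering controls (Warga (1972)), and systematic sampling (Madow (1949)).

\section{Model setting}\label{S2}
We use the model of Dokuchaev (2011) with positive wealth. Let $W=(w,\w w)$ be a standard Wiener process in $\R^n\times\R^N$ on $[0,T]$, with augmented filtration $\F_t$. Adapted processes are taken to be progressively measurable. The discounted stock prices satisfy
\[
d\widetilde S_i(t)=\widetilde S_i(t)\Bigl(\widetilde a_i(t)dt+\sum_{j=1}^n\sigma_{ij}(t)dw_j(t)\Bigr),\qquad i=1,\dots,n.
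\]
Here $\widetilde a(t)$ and $\sigma(t)$ are continuous functions of $(\eta(t),\zeta(t),t)$, and $\widetilde a,\sigma,\sigma^{-1}$ are bounded. The factors $\eta\in\R^m$ and $\zeta\in\R^M$ have non-random initial values and satisfy
\begin{equation}\label{fac}
d\begin{pmatrix}\eta\\ \zeta\end{pmatrix}=f\,dt+A\,dW,\qquad
A=\begin{pmatrix}\beta^\eta&\w\beta^\eta\\ 0&\w\beta^\zeta\end{pmatrix},
\end{equation}
where $f$ and $A$ are Borel functions of $(\eta,\zeta,t)$. All coefficients are Lipschitz and of linear growth in $(\eta,\zeta)$, uniformly in $t$, and $AA^\top$ is uniformly positive definite. Any such model is called a {\em market}.

Let $\t=\sigma^{-1}\widetilde a$ be the market price of risk. Let $e=\t/|\t|$, with $e=0$ if $\t=0$. Let $\Pi:\R^{n+N}\to\R^n$ select the first $n$ coordinates, and set
\[
\G(t)=\Pi A^\top(AA^\top)^{-1}A\,\Pi^\top .
\]
Then $0\le\G\le I$. The eigenvalues $\rho_i^2$ of $\G$ are the squared canonical correlations between the increments of the stocks and those of the factors. The range of $\G$ is spanned by the rows of $\beta^\eta$.

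Let $H(t)$ be the subspace spanned by $\t(t)$ and these rows, and let $P_H(t)$ be the projector on it. All projectors in this paper are orthogonal. A market has {\em dimension at most} $\mu$ if $\dim H(t)\le\mu$ for all $t$. This always holds with $\mu=\min(m+1,n)$.

\subsubsection*{Wealth and strategies}
Let $X$ be the discounted wealth, with $X(0)=X_0>0$, and let $\pi$ be the vector of discounted amounts held in the stocks. We describe a strategy by $p=\sigma^\top\pi/X$, so that
\[
dX=X\,p^\top(\t\,dt+dw).
\]
A strategy is admissible if $p$ is adapted and bounded.

A {\em system of $k$ funds} is a set $\M=(\M_1,\dots,\M_k)$ of adapted processes in $\R^n$. Let $P(t)$ be the projector on the span of the vectors $\sigma(t)^\top\M_i(t)$. A strategy uses only these funds and the bank account if and only if $p=Pp$. Conversely, by Gram--Schmidt orthogonalization, every adapted projector of rank at most $k$ comes from $k$ funds. We say that the funds {\em contain the log-optimal portfolio} if $P\t=\t$.

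For a utility $U$ on $(0,\infty)$, define the gains
\[
V=\sup_p\E U(X(T))-U(X_0),\qquad V_\M=\sup_{p:\ p=Pp}\E U(X(T))-U(X_0),
\]
where the suprema are over admissible strategies. The funds of Dokuchaev (2011) correspond to $P=P_H$. They give $V_\M=V$ for the utilities used below; see Lemma \ref{LH}.

\subsubsection*{Forecasts}
A {\em family of forecasts} is a finite set of equivalent probability measures on $\F_T$ with the following property. Under each of them, the same processes $(\widetilde S,\eta,\zeta)$ form a market with the same filtration and the same coefficients, except for the drift of the last component of $\zeta$. The processes $\sigma,\t,\G,H$ are thus common to all forecasts. Each investor computes $V$ and $V_\M$, and chooses $p$, under her own forecast. The funds are the same for everyone.

\section{The main results}
Let $U_\g(x)=(x^{1-\g}-1)/(1-\g)$ for $\g>0$, $\g\ne1$. For $\g>1$, let $\U_\g$ be the set of all $U\in C^2(0,\infty)$ such that
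\[
U'(x)>0,\qquad 1\le-\frac{xU''(x)}{U'(x)}\le\g\qquad\forall x>0.
\]
Throughout, we write
\[
s=\g-1,\qquad \a=1-1/\g .
\]

\begin{definition}\label{D1}
Let $c\in(0,1)$.

(a) A local rule with $k$ funds is a sequence of Borel functions that define systems of $k$ funds $\M^{(j)}(t)$, $j=1,2,\dots$, from $(t,\sigma(t),\t(t),\G(t))$. It secures the share $c$ for a market and a utility if $\liminf_{j}V_{\M^{(j)}}\ge cV$ for every $X_0$.

(b) A market denies the share $c$ to $k$ funds for a utility if it has a family of forecasts such that every system $\M$ of $k$ funds has $V_\M<cV$ under at least one forecast of the family.
\end{definition}

A local rule gives the same funds under all forecasts. In (b), the funds may depend on the whole past, the horizon, the utility, and the list of forecasts.

For integers $1\le k<\mu$ and $\g>1$, define $c_*,c_0\in(0,1)$ by
\begin{equation}\label{cc}
\frac{1-c_*}{1+sc_*}+(\mu-1)\frac{1-c_*}{sc_*}=\mu-k,\qquad
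c_0=\frac{\mu-1}{\mu-1+s(\mu-k)} .
\end{equation}
The root $c_*$ is unique, since the left hand side decreases from $+\infty$ to $0$ on $(0,1)$.

\begin{theorem}\label{T1}
Let $\g>1$ and $1\le k<\mu\le n$.
\begin{itemize}
\item[(i)] There is a local rule with $k$ funds that secures the share $c_*$ for every market of dimension at most $\mu$ and every $U\in\U_\g$.
\item[(ii)] For every $c\in(c_*,1)$, some market of dimension $\mu$, with $n$ stocks and $m=\mu$, denies the share $c$ to $k$ funds for $U_\g$.
\item[(iii)] If only funds containing the log-optimal portfolio are allowed, then (i) and (ii) hold with $c_0$ in place of $c_*$, and with $m=\mu-1$ in (ii).
\end{itemize}
\end{theorem}

The next theorem takes the strength of the correlations into account. For $\g>1$ and $c\in(0,1)$, set
\begin{equation}\label{K}
K(c,e,\G)=ee^\top+c\,\a\G(I-\a\G)^{-1},\qquad
\N(c,e,\G)=\sum_{i:\ \lambda_i>1-c}\Bigl(1-\frac{1-c}{\lambda_i}\Bigr),
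\end{equation}
where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $K(c,e,\G)$.

\begin{theorem}\label{T2}
Let $U=U_\g$ with $\g>1$, and let $c\in(0,1)$ and $k\ge1$.
\begin{itemize}
\item[(i)] There is a local rule with $k$ funds that secures the share $c$ in every market where $\N(c,e(t),\G(t))\le k$ for all $t$.
\item[(ii)] Let $e\in\R^n$ be a unit vector, and let $\G$ be a symmetric matrix with $0\le\G\le I$. If $\N(c,e,\G)>k$, then some market with $e(t)\equiv e$, $\G(t)\equiv\G$ and $m={\rm rank}\,\G$ denies the share $c$ to $k$ funds.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
Let $U=U_\g$ with $0<\g<1$, and let $1\le k<\mu\le n$. For every $c\in(0,1)$, some market of dimension $\mu$, with $n$ stocks and $m=\mu$, denies the share $c$ to $k$ funds.
\end{theorem}

In the negative statements, the horizon, the number of uncorrelated factors, and the bounds on the coefficients are finite but depend on the data, including $c$.

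\section{The implications of Theorems \ref{T1}--\ref{T3}}
For $k=1$, we have $c_0=1/\g$. If $P\t=\t$ and $P$ has rank at most one, then $P=ee^\top$ wherever $\t\neq0$; the rule constructed in the proof has $P=0$ elsewhere. So no switching is involved, and {\em the log-optimal portfolio and the bank account give every investor with $U\in\U_\g$ at least $1/\g$ of her optimal gain, in every market}. The constant cannot be raised even for $m=1$.

The share $c_0$ is convex in $k$, so in the worst case the last hedging fund is the most valuable one. For $\mu=5$ and $\g=3$, the shares are as follows.
\[
\begin{array}{c|ccccc}
k&1&2&3&4&5\\ \hline
c_0&0.333&0.400&0.500&0.667&1\\
c_*&0.356&0.426&0.530&0.696&1
\end{array}
\]
By (\ref{cc}), we always have $c_*>c_0$. Thus the best guarantee requires that the log-optimal portfolio be unavailable part of the time.

Neither bound on the risk aversion can be dropped. For the lower one, this is Theorem \ref{T3}. For the upper one, let $\G$ be a projector of rank $m$, $1\le m<n$, with $\G e=0$. Then $\N(c,e,\G)>m$ as soon as $sc^2>m(1-c)$. By Theorem \ref{T2}(ii), $m$ funds cannot guarantee more than $\sqrt{m/(\g-1)}$ in markets with $m$ correlated factors. Hence, for the full class of utilities in Dokuchaev (2011), $m+1$ forecast-independent funds give the whole gain, while $m$ such funds guarantee no positive part of it.

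By Theorem \ref{T2}, for $U_\g$ with $\g>1$ and fixed $(e,\G)$, the worst-case number of funds needed for the share $c$ is exactly $\lceil\N\rceil$. If $\G e=0$, then
\begin{equation}\label{wf}
\N=c+\frac1c\sum_{i:\ \a\rho_i^2>1-c}\Bigl(1-\frac{1-c}{\a\rho_i^2}\Bigr).
\end{equation}
For any other $e$, interlacing of eigenvalues shows that $\N$ exceeds the second term of (\ref{wf}) by an amount between $0$ and $1$. In (\ref{wf}), a factor needs no fund if $c\le1-\a\rho_i^2$; this threshold is the reciprocal of the distortion power of Zariphopoulou (2001). Each remaining factor needs only a fraction of a fund, and the fractions add up.

\begin{remark}{\rm
For $U_\g$ with $\g>1$, Theorems \ref{T1} and \ref{T2} remain true if the gain is replaced by the logarithmic certainty equivalent return. For $X_0=1$, this return is $-s^{-1}\log(1-sV)$. The positive statements follow from (\ref{ce}) below. The negative ones follow from $(1-sV)^c\le1-csV$.}
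\end{remark}

\subsubsection*{Some examples}
\begin{example}{\rm
Let $\mu=2$, $k=1$ and $\g=2$. The log-optimal fund guarantees one half of the gain. The best guarantee for a single fund is $1/\sqrt3$. To approach it, the fund follows $\t$ for the fraction $\sqrt3-1$ of the time, and follows the direction in $H$ orthogonal to $\t$ otherwise.}
\end{example}

\begin{example}{\rm
Let $U=U_2$. Suppose that $20$ factors have canonical correlations $1/2$ with the stocks, and that $\G e=0$. Dokuchaev's theorem uses $21$ funds. By (\ref{wf}), one fund secures $87.5\%$ of the gain. In the worst case, exactly $6$ funds are needed for $90\%$, and exactly $14$ for $95\%$.}
\end{example}

\section{Proofs}
\subsection{Reformulation with strategies in $H$}
Rescaling wealth and applying a positive affine map to $U$ preserves $\U_\g$ and all shares. We therefore assume that $X_0=1$, $U(1)=0$ and $U'(1)=1$. For $U\in\U_\g$, we then have $U_\g(x)\le U(x)\le\log x$. In particular, $U(X(T))$ is integrable for admissible strategies.

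The next lemma is the concave case of the theorem of Dokuchaev (2011). For completeness we give a short proof, which resamples unused noise as in Cherny (2002).

\begin{lemma}\label{LH}
For $U\in\U_\g$, the supremum defining $V$ can be restricted to $p=P_Hp$.
\end{lemma}
{\it Proof.} Take an independent $n$-dimensional Wiener process $\bar w$ on a second probability space, and set $dw'=P_Hdw+(I-P_H)d\bar w$. Then $W'=(w',\w w)$ is a Wiener process. Since $\beta^\eta P_H=\beta^\eta$, the factors solve (\ref{fac}) with $W'$ in place of $W$. By strong uniqueness, $(W',\eta,\zeta)$ and $(W,\eta,\zeta)$ have the same law.

Write an admissible $p$ as a non-anticipating functional of $W$, and let $p'$ be the same functional of $W'$. The solution of $dX'=X'p'^\top(\t dt+dw')$, $X'(0)=1$, has the same law as $X$. Let $\bar\E$ denote integration over $\bar w$. Since $\t=P_H\t$, the process $\bar X=\bar\E X'$ satisfies
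\[
d\bar X=\bigl(P_H\bar\E[X'p']\bigr)^\top(\t\,dt+dw),\qquad |\bar\E[X'p']|\le\bar X\sup|p| .
\]
So $\bar X$ is the wealth of an admissible strategy with values in $H$. By Jensen's inequality, $\E U(\bar X(T))\ge\E U(X(T))$. $\Box$

\subsection{Some auxiliary lemmas}
In this subsection and the next, $\g>1$ and $c\in(0,1)$.

\begin{lemma}\label{LU}
Let $U\in\U_\g$ and $g(x)=xU'(x)$. For all $x,y>0$,
\[
U(y)\ge cU(x)+\frac{cg(x)+1-c}{s}-\frac{y^{-s}\,(x^sg(x))^c}{s}.
\]
\end{lemma}
{\it Proof.} The function $x^sg(x)$ is non-decreasing. Integrating $U'$ from $x$ to any $x'>0$ gives
\begin{equation}\label{tan}
U(x')\ge U(x)+g(x)\,\frac{1-(x'/x)^{-s}}{s}.
\end{equation}
Set $\psi=y^{-s}(x^sg(x))^c$, $y_0=\psi^{-1/s}$ and $y_1=xg(x)^{1/s}y_0$. Then $y=y_1^cy_0^{1-c}$. Since $g$ is non-increasing, $U\circ\exp$ is concave, and so $U(y)\ge cU(y_1)+(1-c)U(y_0)$. Applying (\ref{tan}) at $x$ and at $1$, we get
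\[
U(y_1)\ge U(x)+(g(x)-\psi)/s,\qquad U(y_0)\ge(1-\psi)/s .
\]
The lemma follows. $\Box$

\medskip
Let $C$ be an $n\times d$ matrix with $CC^\top\le I$. For a projector $P$, $\t\in\R^n$ and $\ell\in\R^d$, set
\begin{equation}\label{GD}
G_P(\t,\ell)=\frac12|\ell|^2-\frac\a2|P(\t+C\ell)|^2,\qquad
D_P(\t,\ell)=G_P(\t,c\ell)-c\,G_I(\t,\ell).
\end{equation}

\begin{lemma}\label{LQ}
Let $\t=|\t|e$ and $Q=c(\a^{-1}I-C^\top C)$. Let $\xi=(|\t|,Q^{1/2}\ell)\in\R^{1+d}$, and let $R=(e,\;cCQ^{-1/2})\in\R^{n\times(1+d)}$. Then $RR^\top=K(c,e,CC^\top)$ and
\begin{equation}\label{id}
D_P(\t,\ell)=\frac\a2\Bigl(|(I-P)R\xi|^2-(1-c)|\xi|^2\Bigr).
\end{equation}
\end{lemma}
{\it Proof.} The matrix $Q$ is positive definite because $\a<1$. The first statement follows from $C(\a^{-1}I-C^\top C)^{-1}=(\a^{-1}I-CC^\top)^{-1}C$. Further, $R\xi=\t+cC\ell$ and
\[
|\xi|^2=|\t|^2+c\bigl(\a^{-1}|\ell|^2-|C\ell|^2\bigr),\qquad
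c|\t+C\ell|^2=|R\xi|^2-(1-c)|\t|^2+c(1-c)|C\ell|^2 .
\]
Substitution in (\ref{GD}) gives (\ref{id}). $\Box$

\begin{lemma}\label{LS}
Let $\phi_1,\dots,\phi_n:[0,T]\to[0,1]$ be measurable, with sum at most $k$. Set $u_0=0$, $u_i=\phi_1+\dots+\phi_i$, and
\[
\chi_{ij}(t)=\lfloor u_i(t)+jt\rfloor-\lfloor u_{i-1}(t)+jt\rfloor .
\]
Then $\chi_{ij}\in\{0,1\}$, $\sum_i\chi_{ij}\le k$, and $\chi_{ij}=\phi_i$ wherever $\phi_i\in\{0,1\}$. Moreover, $\int_0^Th\chi_{ij}\,dt\to\int_0^Th\phi_i\,dt$ as $j\to\infty$, for every $h\in L^1(0,T)$.
\end{lemma}
{\it Proof.} Only the last statement needs a proof, and we may take $h\ge0$. Let $u$ be measurable. By the Riemann--Lebesgue lemma,
\[
\int_0^Th(t)\,\psi(u(t)+jt)\,dt\to\int_0^Th\,dt\int_0^1\psi\,dx
\]
for every $1$-periodic trigonometric polynomial $\psi$. Approximation from above and below extends this to the fractional part $\psi(x)=x-\lfloor x\rfloor$. For this $\psi$, we have $\chi_{ij}-\phi_i=\psi(u_{i-1}+jt)-\psi(u_i+jt)$. $\Box$

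\subsection{The guarantee given by switching funds}
By the drift rate of a positive It\^o process we mean its drift coefficient divided by the process. Suppose that $d\log L=b\,dt+\ell^\top dW$ and $p=Pp$. By It\^o's formula, the drift rate of $X^{-s}L$ is
\begin{equation}\label{ito}
b+\frac12|\ell|^2-\frac\a2|P(\t+\Pi\ell)|^2+\frac\a2\bigl|\g p-P(\t+\Pi\ell)\bigr|^2 .
\end{equation}

Let $C(t)$ be an adapted $n\times(n+N)$ matrix with $CC^\top\le I$ and with range in $H(t)$. Let $\lambda_i(t)$ be the eigenvalues of $K(c,e(t),C(t)C(t)^\top)$, and let $e_i(t)$ be corresponding orthonormal eigenvectors, chosen as Borel functions of this matrix. Suppose that adapted weights $\phi_i(t)\in[0,1]$ satisfy
\begin{equation}\label{phi}
\sum_i\phi_i\le k,\qquad (1-\phi_i)\lambda_i\le1-c,\qquad \phi_i=0\ \hbox{ if }\ \lambda_i=0 .
\end{equation}
The {\em minimal weights} are $\phi_i=1-(1-c)/\lambda_i$ for $\lambda_i>1-c$, and $\phi_i=0$ otherwise. They satisfy (\ref{phi}) if $\N(c,e,CC^\top)\le k$. Define the system $\M^{(j)}$ of $k$ funds by the projector
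\[
P_j(t)=\sum_i\chi_{ij}(t)\,e_i(t)e_i(t)^\top .
\]

\begin{lemma}\label{LT}
Let $U\in\U_\g$. Let $L$ be a positive It\^o process with $d\log L=b\,dt+\ell^\top dW$ and
\begin{equation}\label{hyp}
C\ell=P_H\Pi\ell,\qquad b\le-G_I(\t,\ell).
\end{equation}
Let $\Phi$ be an integrable random variable such that $U(y)\ge\Phi-y^{-s}L(T)^c/s$ for all $y>0$. Then
\[
\liminf_{j}V_{\M^{(j)}}\ge\E\Phi-L(0)^c/s .
\]
\end{lemma}
{\it Proof.} The range of $P_j$ lies in $H$, so $P_j\Pi\ell=P_jC\ell$. Let $X_j$ be the wealth for $p_j=P_j(\t+cC\ell)/\g$. This strategy is square integrable in $t$ almost surely, but may be unbounded. By (\ref{ito}) applied to $L^c$, the drift rate of $\Psi_j=X_j^{-s}L^c$ equals
\[
cb+G_{P_j}(\t,c\ell)\le D_{P_j}(\t,\ell).
\]
Hence $\Psi_j(t)\exp(-\int_0^tD_{P_j}du)$ is a positive supermartingale. By Lemmas \ref{LQ} and \ref{LS}, almost surely,
\[
\lim_{j}\int_0^TD_{P_j}\,dt=\frac\a2\int_0^T\Bigl(\sum_i(1-\phi_i)(e_i^\top R\xi)^2-(1-c)|\xi|^2\Bigr)dt .
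\]
The vectors $R^\top e_i$ are orthogonal, with squared norms $\lambda_i$. By (\ref{phi}) and Bessel's inequality, the limit is non-positive. Fix $\delta\in(0,1)$ and let $\Omega_j=\{\int_0^TD_{P_j}dt\le\delta\}$. Then
\[
\P(\Omega_j)\to1,\qquad \E\,\Ind_{\Omega_j}\Psi_j(T)\le e^\delta L(0)^c .
\]

Let $X_{j,r}$ be the wealth for $p_j\Ind_{\{|p_j|\le r\}}$. Then $\delta+(1-\delta)X_{j,r}$ is the wealth of an admissible strategy that uses only $\M^{(j)}$, and $X_{j,r}(T)\to X_j(T)$ in probability as $r\to\infty$. By Fatou's lemma,
\[
V_{\M^{(j)}}\ge\E U\bigl(\delta+(1-\delta)X_j(T)\bigr)
\ge U(\delta)(1-\P(\Omega_j))+\E\,\Ind_{\Omega_j}\Phi-\frac{e^\delta L(0)^c}{s(1-\delta)^{s}} .
\]
Let $j\to\infty$ and then $\delta\to0$. $\Box$

\subsubsection*{Proof of Theorem \ref{T1}(i) and of the positive part of (iii)}
Take $C=P_H\Pi$. Then $K=ee^\top+cs\,P_H$. Its largest eigenvalue is at most $1+cs$. At most $\mu-1$ of the other eigenvalues are non-zero, and they equal $cs$. For $c=c_*$ and for $c=c_0$, (\ref{cc}) gives $1-c\le cs$. So the sum of the minimal weights is at most
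\[
1-\frac{1-c}{1+cs}+(\mu-1)\Bigl(1-\frac{1-c}{cs}\Bigr).
\]
For (i), take $c=c_*$; then this bound equals $k$.

For (iii), take $c=c_0$, and raise the weight of the top eigenvector $\pm e$ to $1$ whenever $\t\ne0$. The sum of the weights is then at most $1+(\mu-1)(1-(1-c)/(cs))=k$, and $P_j\t=\t$. In both cases we obtain a local rule that does not depend on $U$.

Fix $U\in\U_\g$ and an admissible $p=P_Hp$ with wealth $X$. Since $0<g(x)\le1+x^{-s}$, we can define
\[
L(t)=X(t)^s\,\E\{g(X(T))\,|\,\F_t\}.
\]
By the martingale representation theorem, $L$ is a positive It\^o process. The drift rate of $X^{-s}L$ is zero, so (\ref{ito}) with $P=P_H$ gives (\ref{hyp}). By Lemma \ref{LU} with $x=X(T)$, Lemma \ref{LT} applies with
\[
\Phi=cU(X(T))+\bigl(cg(X(T))+1-c\bigr)/s .
\]
Since $L(0)=\E g(X(T))$, we obtain
\[
\liminf_jV_{\M^{(j)}}\ge c\,\E U(X(T))+\frac{cL(0)+1-c-L(0)^c}{s}\ge c\,\E U(X(T)).
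\]
It remains to take the supremum over $p$ and use Lemma \ref{LH}. $\Box$

\medskip
For $U=U_\g$, we have $\Phi=1/s$ and $L(0)=\E X(T)^{-s}$. The same argument then gives
\begin{equation}\label{ce}
\liminf_j\,sV_{\M^{(j)}}\ge1-(1-sV)^c .
\end{equation}

\subsubsection*{Proof of Theorem \ref{T2}(i)}
Let $O=(AA^\top)^{-1/2}A$, so that $OO^\top=I$. Take $C=\Pi O^\top O$. Then $CC^\top=\G$, and the minimal weights define a local rule. (Set the funds to zero for arguments with $\N>k$.)

The process $B=\int O\,dW$ is a Wiener process, and $A\,dW=(AA^\top)^{1/2}dB$. The matrix $(AA^\top)^{1/2}$ is locally Lipschitz and of linear growth in $(\eta,\zeta)$, uniformly in $t$. Hence the factors, $\t$ and $O$ are adapted to the filtration of $B$.

We use Theorem 2.3 of Kobylanski (2000). By this theorem, a backward equation in a Wiener filtration has a solution $(y,z)$ with bounded $y$ if its terminal value is bounded and its generator is continuous in $z$ and bounded by ${\rm const}\,(1+|z|^2)$. We apply it, in the filtration of $B$, to
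\[
dy=-G_I(\t,O^\top z)\,dt+z^\top dB,\qquad y(T)=0 .
\]
Set $L=\exp y$ and $\ell=O^\top z$. Then $z^\top dB=\ell^\top dW$ and $C\ell=\Pi\ell\in H$, so (\ref{hyp}) holds.

By (\ref{ito}) with $P=I$, the process $X^{-s}L$ is a local submartingale for every admissible $p$. It is dominated by an integrable random variable. Hence $\E X(T)^{-s}\ge L(0)$, and so $L(0)\le1-sV$. Lemma \ref{LT} with $\Phi=1/s$ gives (\ref{ce}), and $1-(1-sV)^c\ge csV$. $\Box$

\subsection{Markets where the funds cannot anticipate the hedge}\label{S54}
Fix a unit vector $e\in\R^n$ and a non-random $n\times m$ matrix $C$ with $CC^\top=\G\le I$. From now on, $G_P$ and $D_P$ are defined by (\ref{GD}) with this $C$. Set $\sigma=I$ and
\[
\eta=C^\top w+(I-C^\top C)^{1/2}\,\w w^{(0)},
\]
where $\w w^{(0)},\w w^{(1)},\dots$ denote disjoint blocks of $m$ components of $\w w$. Then $\eta$ is a standard Wiener process in $\R^m$, and $d\langle w,\eta\rangle=C\,dt$.

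Fix $T_0\ge1$, $\Theta\ge1$, and a probability measure $\nu$ on $\R^m$ with finite support. For an integer $J$, let $t_i=iT_0/J$ for $0\le i\le J$, and let $t_{J+1}=T=T_0+1$. The forecasts will be indexed by $z=(z_1,\dots,z_J)\in({\rm supp}\,\nu)^J$. We write $z(t)=z_i$ for $t\in[t_{i-1},t_i)$. A {\em target premium} is a family of processes
\begin{equation}\label{tp}
\vartheta_z(t)=\varphi_i\bigl(z_1,\dots,z_i;\eta(t_1),\dots,\eta(t_i)\bigr),\qquad t\in[t_i,t_{i+1}),\quad 0\le i\le J,
\end{equation}
where the $\varphi_i$ are Borel functions with values in $[0,\Theta]$. The vector $z_i$ will be the hedge needed on $[t_{i-1},t_i)$. It affects the market only after that interval has ended.

\begin{lemma}\label{LM}
For every target premium, there are a market with the above $\sigma$ and $\eta$, and a family of forecasts $\P_z$, with the following properties.
\begin{itemize}
\item[(a)] $e(t)\equiv e$, $\G(t)\equiv\G$ and $|\t|\le\Theta$. Under each $\P_z$, the process $(w,\w w^{(0)})$ is an $\F_t$-Wiener process, and $\E_z\int_0^T|\t-\vartheta_ze|^2dt\le1/J$.
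\item[(b)] Let $P(t)$ be an adapted projector, let $h(P,x)$ be a bounded Borel function of a projector $P$ and $x\in{\rm supp}\,\nu$, and let $\bar h(P)=\int h(P,x)\nu(dx)$. Then, for some $z$,
\[
\E_z\max_{i\le J}\Bigl|\int_0^{t_i}\bigl[h(P(t),z(t))-\bar h(P(t))\bigr]dt\Bigr|^2\le\frac{16\,T_0^2\sup|h|^2}{J}.
\]
\end{itemize}
\end{lemma}
{\it Proof.} Approximate each $\varphi_i(z_1,\dots,z_i;\cdot)$ in mean square by a Lipschitz function $\widetilde\varphi_i(z_1,\dots,z_i;\cdot)$ with values in $[0,\Theta]$. Let $\widetilde\vartheta_z$ be the corresponding target premium.

For small $\kappa>0$, let $\zeta=(\zeta_1,\dots,\zeta_J,\zeta_*)\in(\R^m)^J\times\R$ start at zero and satisfy
\[
d\zeta_i=\kappa^{-1}\Ind_{[t_i-\kappa,t_i]}(t)\,\eta\,dt+\kappa\,d\w w^{(i)},\qquad
d\zeta_*=-\kappa^{-1}\zeta_*\,dt+d\w w_* ,
\]
where $\w w_*$ is one more component of $\w w$. Set
\[
\widetilde a=\t=\min(\Theta,\max(\kappa,\zeta_*))\,e .
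\]
For $t\in[t_i,t_{i+1})$, let $F_z(t)=\widetilde\varphi_i(z_1,\dots,z_i;\zeta_1(t),\dots,\zeta_i(t))$. Define $\P_z$ by the density ${\cal E}(\kappa^{-1}\int F_z\,d\w w_*)(T)$, where ${\cal E}$ is the stochastic exponential. Under $\P_z$,
\[
d\zeta_*=\kappa^{-1}(F_z-\zeta_*)\,dt+d\w w_*^z ,
\]
where $\w w_*^z$ and the other components of $W$ form a Wiener process. This process generates $\F_t$, because $F_z$ is adapted to those other components. All coefficients are Lipschitz, and $AA^\top={\rm diag}(I,\kappa^2I,1)$. We thus have a family of forecasts with $e(t)\equiv e$ and $\G(t)\equiv CC^\top$.

Let $\kappa\to0$. Then $\zeta_i(t)\to\eta(t_i)$ in mean square, uniformly in $t\ge t_i$. Hence $\E_z\int_0^T|F_z-\widetilde\vartheta_z|^2dt\to0$. Further,
\[
\zeta_*(t)=\int_0^t\kappa^{-1}\exp\bigl(-(t-u)/\kappa\bigr)F_z(u)\,du+\int_0^t\exp\bigl(-(t-u)/\kappa\bigr)\,d\w w_*^z(u).
\]
The second term has variance at most $\kappa/2$. The convolution in the first term is a contraction of $L^2(0,T)$ that converges strongly to the identity. So $\E_z\int_0^T|\zeta_*-\widetilde\vartheta_z|^2dt\to0$. Since $|\t-\widetilde\vartheta_ze|\le|\zeta_*-\widetilde\vartheta_z|+\kappa$ and there are finitely many $z$, we obtain (a).

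For (b), draw $z$ with the law $\nu^{\otimes J}$, and then draw the market with the law $\P_z$. Let ${\cal G}_i$ be generated by $\F_{t_{i+1}}$ and $z_1,\dots,z_i$. The density of $\P_z$ on $\F_{t_i}$ involves only $z_1,\dots,z_{i-1}$. Therefore $z_i$ is independent of ${\cal G}_{i-1}$. It follows that the integrals in (b) form a ${\cal G}_i$-martingale, with increments bounded by $2T_0\sup|h|/J$. By Doob's inequality, the bound in (b) holds on average over $z$, and hence for some $z$. $\Box$

\subsubsection*{Passage to the target premium}
Below, we fix $\nu,T_0,\Theta,h$ and let $J\to\infty$. For each $J$, we take an arbitrary system of funds in the market of Lemma \ref{LM}, select $z$ by (b), and write $\E$ for $\E_z$. The notation $o(1)$ refers to this limit.

The random variables to be estimated are indicators multiplied by exponentials of It\^o processes. The coefficients of these processes are bounded independently of $J$, of $z$ and of the funds, so the variables have uniformly bounded moments of all orders. By (a), replacing $\t$ by $\vartheta_ze$ in such an exponent changes the exponent by $o(1)$ in mean square, and therefore changes the expectation by $o(1)$. The same holds for replacing $h(P(t),z(t))$ by $\bar h(P(t))$ in an integral up to a random grid point, by (b). All these errors are uniform over the funds.

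\subsubsection*{The dual bound}
Let $\g>0$, $\g\ne1$. Let $P$ be the projector of the funds, and let $\ell(t)\in\R^m$ be bounded and adapted. Set $v=P(\t+C\ell)$ and
\[
Y={\cal E}\Bigl(\int\ell^\top d\eta-\int v^\top dw\Bigr),\qquad
Z={\cal E}\Bigl(\int\ell^\top d\eta-\a\int v^\top dw\Bigr).
\]
Both are martingales. If $p=Pp$, then $p^\top(C\ell-v)=-p^\top\t$. So $XY$ is a positive local martingale, and $\E X(T)Y(T)\le1$. By H\"older's inequality,
\begin{equation}\label{hol}
\E X(T)^{1-\g}\ge\bigl(\E Y(T)^\a\bigr)^\g\ \hbox{ if }\g>1,\qquad
\E X(T)^{1-\g}\le\bigl(\E Y(T)^\a\bigr)^\g\ \hbox{ if }\g<1 .
\end{equation}
Computing $\a\log Y-\log Z$ and using $1-\a=1/\g$, we find that
\begin{equation}\label{YZ}
Y(t)^\a=Z(t)\exp\Bigl(\frac1\g\int_0^tG_P(\t,\ell)\,du-\frac1\g\int_0^t\ell^\top d\eta\Bigr).
\end{equation}
This identity also holds if $\t$ is replaced by $\vartheta_ze$ throughout.

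\subsection{The proofs of the negative statements}
\subsubsection*{Proof of Theorem \ref{T2}(ii)}
Denote the share in the statement by $\bar c$. By continuity, we can fix $c<\bar c$ with $\N(c,e,\G)>k$. Since $k\ge1$, we have $\G\ne0$. Write $\G=CC^\top$, where $C$ has $m={\rm rank}\,\G$ columns.

\medskip\noindent{\em Step 1: the choice of $\nu$.} Let $R$ and $Q$ be as in Lemma \ref{LQ}. Let $e_i$ be orthonormal eigenvectors of $K=RR^\top$ for the eigenvalues $\lambda_i>1-c$, and set $\xi_i=R^\top e_i/\lambda_i$. Then $R\xi_i=e_i$ and $|\xi_i|^2=1/\lambda_i$. For every projector $P$ of rank at most $k$,
\begin{equation}\label{tr}
\sum_i\Bigl(|(I-P)R\xi_i|^2-(1-c)|\xi_i|^2\Bigr)
=\sum_i\Bigl(1-\frac{1-c}{\lambda_i}\Bigr)-\sum_i|Pe_i|^2\ge\N-k>0 .
\end{equation}
Perturb the $\xi_i$ slightly, so that their first coordinates $r_i$ are non-zero and the left hand side stays positive uniformly in $P$. Write $\xi_i=r_i\,(1,Q^{1/2}x_i)$, and let $\nu$ put mass proportional to $r_i^2$ at $x_i$. By (\ref{id}), there is $\delta>0$ such that
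\begin{equation}\label{del}
\int D_P(e,x)\,\nu(dx)\ge\delta\qquad\hbox{for all these }P .
\end{equation}
We use Lemma \ref{LM} with $h(P,x)=D_P(e,x)$.

\medskip\noindent{\em Step 2: the target premium.} Fix $L_0\in(0,1)$ so close to $1$ that
\begin{equation}\label{L0}
1-L_0^c<\bar c\,(1-L_0).
\end{equation}
For $t\le T_0$, set
\[
L(t)=L_0\exp\Bigl(\int_0^tz(u)^\top d\eta(u)-\int_0^tG_I(e,z(u))\,du\Bigr).
\]
Let $\tau$ be the first of the times $t_1,\dots,t_J$ at which $L\ge1$, with $\tau=\infty$ if there is none. Let $\bar\tau=\min(\tau,T_0)$. Set $\vartheta_z=1$ on $[0,\bar\tau)$, and $\vartheta_z=\Theta\,\Ind_{\{\tau=\infty\}}$ on $[\bar\tau,T]$. This has the form (\ref{tp}).

\medskip\noindent{\em Step 3: the unrestricted investor.} Take $p=(e+Cz(t))/\g$ before $\bar\tau$, and $p=\vartheta_ze/\g$ afterwards. Replace $\t$ by $\vartheta_ze$. By (\ref{ito}), the process $X^{-s}L$ stopped at $\bar\tau$ is a martingale. On $\{\tau<\infty\}$, we have $X(T)=X(\bar\tau)$ and $L(\bar\tau)\ge1$. So this event contributes at most $L_0$ to $\E X(T)^{-s}$. On $\{\tau=\infty\}$,
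\[
\E\{X(T)^{-s}\,|\,\F_{T_0}\}=X(T_0)^{-s}\exp(-\a\Theta^2/2).
\]
Returning to the actual $\t$, we obtain
\begin{equation}\label{full}
sV\ge1-L_0-C_1\exp(-\a\Theta^2/2)-o(1),
\end{equation}
where $C_1$ does not depend on $\Theta$, $J$ or $z$.

\medskip\noindent{\em Step 4: the investor restricted to the funds.} In the dual bound, take $\ell=c\,z(t)$ before $\bar\tau$ and $\ell=0$ afterwards. Replace $\t$ by $\vartheta_ze$. By (\ref{YZ}),
\[
Y(\bar\tau)^\a=Z(\bar\tau)\Bigl(\frac{L_0}{L(\bar\tau)}\Bigr)^{c/\g}
\exp\Bigl(\frac1\g\int_0^{\bar\tau}D_{P(t)}(e,z(t))\,dt\Bigr).
\]
The value $\log L(\bar\tau)$ is at most the largest absolute increment of $\log L$ over a grid interval. The fourth moment of this largest increment is $O(1/J)$. Together with (\ref{del}) and Lemma \ref{LM}(b), this gives
\[
Y(\bar\tau)^\a\ge L_0^{c/\g}\,Z(\bar\tau)\exp(\delta\bar\tau/\g-\epsilon_J),
\]
where $\epsilon_J\ge0$ and $\E\epsilon_J^2=o(1)$. Since $0<\a<1$, we have $\E Y(\bar\tau)^\a\le1$. Therefore
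\[
L_0^{c/\g}\,\E\,\Ind_{\{\tau=\infty\}}Z(\bar\tau)\le\exp(-\delta T_0/\g)+o(1).
\]
On $\{\tau<\infty\}$, we have $Y(T)=Y(\bar\tau)$. Since $\E Z(\bar\tau)=1$, it follows that
\[
\E Y(T)^\a\ge L_0^{c/\g}\,\E\,\Ind_{\{\tau<\infty\}}Z(\bar\tau)-o(1)\ge L_0^{c/\g}-\exp(-\delta T_0/\g)-o(1).
\]
Return to the actual $\t$ and apply (\ref{hol}). For large $T_0$, this gives
\begin{equation}\label{res}
sV_\M\le1-\bigl(L_0^{c/\g}-\exp(-\delta T_0/\g)\bigr)^\g+o(1).
\end{equation}

Now choose $T_0$, then $\Theta$, and then $J$ large enough. By (\ref{L0})--(\ref{res}), every system of $k$ funds has $V_\M<\bar cV$ under the selected forecast. $\Box$

\subsubsection*{Proof of Theorem \ref{T1}(ii) and of the negative part of (iii)}
For (ii), let $\G$ be a projector of rank $\mu$ with $\G e=e$. The non-zero eigenvalues of $K$ are $1+cs$, once, and $cs$, with multiplicity $\mu-1$. By (\ref{cc}), we have $\N>k$ for $c>c_*$, and Theorem \ref{T2}(ii) applies. In the resulting market, $H$ is the range of $\G$.

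For (iii), let $\G$ be a projector of rank $\mu-1$ with $\G e=0$, so that again $\dim H=\mu$. Given $\bar c>c_0$, fix $c\in(c_0,\bar c)$. In Step 1, let the $e_i$ be an orthonormal basis of the range of $\G$; then $\lambda_i=cs$. In our markets, $\t$ is a positive multiple of $e$. Hence the allowed projectors satisfy $Pe=e$, and $\sum_i|Pe_i|^2\le k-1$. The left hand side of (\ref{tr}) is then at least
\[
(\mu-1)\Bigl(1-\frac{1-c}{cs}\Bigr)-(k-1),
\]
which is positive since $c>c_0$. So (\ref{del}) holds for the allowed projectors. Steps 2--4 are unchanged. $\Box$

\subsubsection*{Proof of Theorem \ref{T3}}
Now $\a<0$. Let $m=\mu$, let $C$ have orthonormal columns, and let $e$ be one of them. Then $\eta=C^\top w$ and $\dim H=\mu$. Let $\nu$ be uniform on the $\mu$ coordinate vectors. Set
\[
\g'=(1-\a k/\mu)^{-1},\qquad \Lambda=\exp(-\a\Theta^2/2),\qquad
{\cal B}=\Bigl\{\int_0^{T_0}z(t)^\top d\eta\ge T_0\Bigr\}.
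\]
Since $k<\mu$, we have $\g'>\g$. Take $\vartheta_z=0$ before $T_0$, and $\vartheta_z=\Theta\Ind_{\cal B}$ afterwards. The integral defining ${\cal B}$ is centered Gaussian with variance $T_0\ge1$, so $\P_z({\cal B})\ge\exp(-T_0/2)/(6\sqrt{T_0})$.

The unrestricted investor takes $p=Cz(t)$ before $T_0$, and $p=\vartheta_ze/\g$ afterwards. With $\t$ replaced by $\vartheta_ze$, we have $X(T_0)\ge\exp(T_0/2)$ on ${\cal B}$. On this event, the last period multiplies the conditional expectation of $X^{1-\g}$ by $\Lambda$. Hence
\[
1+(1-\g)V\ge\frac{\Lambda\exp(-\g T_0/2)}{6\sqrt{T_0}}-o(1).
\]

For the restricted investor, take $\ell=\g'z(t)$ before $T_0$ and $\ell=0$ afterwards. Let $h(P,x)=G_P(0,\g'x)$. If $P$ has rank at most $k$, then
\[
\bar h(P)\le\frac{\g'^2}{2}\Bigl(1-\frac{\a k}{\mu}\Bigr)=\frac{\g'}2 .
\]
Also, $G_P(\Theta e,0)\le\log\Lambda$. By (\ref{YZ}), the event ${\cal B}$ contributes at most $(\Lambda\exp(-\g'T_0/2))^{1/\g}+o(1)$ to $\E Y(T)^\a$. Its complement contributes at most $C_2+o(1)$, where $C_2$ does not depend on $\Theta$, $J$, $z$ or the funds. By (\ref{hol}) and the subadditivity of $x^\g$,
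\[
1+(1-\g)V_\M\le C_2^\g+\Lambda\exp(-\g'T_0/2)+o(1).
\]
Choose $T_0$ such that $6\sqrt{T_0}\exp(-(\g'-\g)T_0/2)<c$. Then $V_\M<cV$ if $\Theta$, and then $J$, are large enough. $\Box$

\section{Conclusion}
The funds of the multifactor Mutual Fund Theorem are common to investors with different utilities and different forecasts of the factors. We found the exact worst-case price of reducing their number while keeping them common to all forecasts. If the relative risk aversion lies in $[1,\g]$, a positive share of the gain survives, and this share depends only on $\g$, the number of funds, and the dimension of the market. If either bound on the risk aversion is removed, dropping a single fund can cost almost the whole gain. The worst case here is taken without a common bound on the market price of risk, and switching is free of cost. We have not determined the best share under a fixed bound on the market price of risk or on the switching rate.

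\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Balter, A.G., and Schweizer, N. (2021). Robust decisions for heterogeneous agents via certainty equivalents. arXiv:2106.13059.

Cherny, A.S. (2002). On the uniqueness in law and the pathwise uniqueness for stochastic differential equations. {\em Theory of Probability and its Applications} {\bf 46}, 406--419.

Dokuchaev, N. (2011). The structure of optimal portfolio strategies for continuous time markets. arXiv:1105.1488, revised 2014. Journal version: On the structure of multifactor optimal portfolio strategies. {\em ESAIM: Control, Optimisation and Calculus of Variations} {\bf 24} (2018), 1043--1058.

Dokuchaev, N., and Haussmann, U. (2001). Optimal portfolio selection and compression in an incomplete market. {\em Quantitative Finance} {\bf 1}, 336--345.

Frei, C., and Schweizer, M. (2008). Exponential utility indifference valuation in two Brownian settings with stochastic correlation. {\em Advances in Applied Probability} {\bf 40}, 401--423.

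Guasoni, P., and Wang, G. (2020). Consumption in incomplete markets. {\em Finance and Stochastics} {\bf 24}, 383--422.

Haugh, M.B., Kogan, L., and Wang, J. (2006). Evaluating portfolio policies: a duality approach. {\em Operations Research} {\bf 54}, 405--418.

Hu, Y., Imkeller, P., and M\"uller, M. (2005). Utility maximization in incomplete markets. {\em Annals of Applied Probability} {\bf 15}, 1691--1712.

Karatzas, I., Lehoczky, J.P., Shreve, S.E., and Xu, G.-L. (1991). Martingale and duality methods for utility maximization in an incomplete market. {\em SIAM Journal on Control and Optimization} {\bf 29}, 702--730.

Khanna, A., and Kulldorff, M. (1999). A generalization of the mutual fund theorem. {\em Finance and Stochastics} {\bf 3}, 167--185.

Kobylanski, M. (2000). Backward stochastic differential equations and partial differential equations with quadratic growth. {\em Annals of Probability} {\bf 28}, 558--602.

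Ma, Y., and Chen, X. (2026). Can a fund deliver a forecast? arXiv:2612.23261.

Madow, W.G. (1949). On the theory of systematic sampling, II. {\em Annals of Mathematical Statistics} {\bf 20}, 333--354.

Merton, R.C. (1973). An intertemporal capital asset pricing model. {\em Econometrica} {\bf 41}, 867--887.

Nutz, M. (2010). The opportunity process for optimal consumption and investment with power utility. {\em Mathematics and Financial Economics} {\bf 3}, 139--159.

Schachermayer, W., S\^{\i}rbu, M., and Taflin, E. (2009). In which financial markets do mutual fund theorems hold true? {\em Finance and Stochastics} {\bf 13}, 49--77.

Warga, J. (1972). {\em Optimal Control of Differential and Functional Equations}. Academic Press, New York.

Zariphopoulou, T. (2001). A solution approach to valuation with unhedgeable risks. {\em Finance and Stochastics} {\bf 5}, 61--82.

\endgroup
\end{document}
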